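\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ch}{ch}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{algo}{Algorithm}

\begin{document}
\title{\textbf{On the Optimality of the Cubic Regularization Method\\ under a Local Error Bound Condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yue, Zhou and So proved that the cubic regularization (CR) method eventually converges quadratically if a local error bound (EB) holds for the set of second-order critical points. We determine how long the wait for this fast phase can be, and show that no method does essentially better in the dimension-free worst case. Consider functions with bounded level sets and an $L$-Lipschitz Hessian that satisfy the EB with modulus $\kappa$ within distance $\rho$ of this set. Suppose that the initial distance to the set is at most $D$, where $\rho,D\ge 1/(\kappa L)$. There is a sharp transition at the radius $r_c=(\rho^2/(\kappa L))^{1/3}$. If $D\le r_c/5$, then reducing the distance to $\epsilon\le1/(2\kappa L)$ has oracle complexity
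\[
\Theta\Big((\kappa LD)^{3/2}+\log_2\log_2\frac1{\kappa L\epsilon}\Big),
\]
and the CR method with regularization parameters in $[L,2L]$ attains it. If $D$ exceeds a constant multiple of $r_c$, then no number of queries independent of the dimension suffices even to halve the distance, although $D/\rho$ may be arbitrarily small. The lower bounds hold for randomized methods that use derivatives of all orders, on functions with a single critical point. The main construction is a multiscale function on a tree, which confines a hidden path with $N$ stages to a ball of radius $O(N^{1/3})$.
\end{abstract}

\section{Introduction}\label{sec:intro}
We are concerned with the problem
\begin{equation}\label{eq:prob}
\min_{x\in\RR^n}f(x),
\end{equation}
in which $f$ is possibly nonconvex and has an $L$-Lipschitz Hessian. The cubic regularization (CR) method of Griewank~\cite{G81} and Nesterov and Polyak~\cite{NP06} approaches \eqref{eq:prob} by repeatedly minimizing the second-order Taylor model of $f$ plus a cubic penalty. Its iterates accumulate on the set $\X$ of second-order critical points of $f$. To analyze the method when these points are not isolated, Yue, Zhou and So~\cite{YZS19} introduced the following condition.

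\begin{defi}[EB Condition]
Let $\kappa>0$ and $\rho\in(0,\infty]$. The function $f$ satisfies the error bound (EB) condition with modulus $\kappa$ and radius $\rho$ if
\begin{equation}\label{eq:eb}
\dist(x,\X)\le\kappa\|\nabla f(x)\|\quad\text{for all $x$ with }\dist(x,\X)\le\rho .
\end{equation}
\end{defi}

They showed that \eqref{eq:eb} and a bounded level set imply Q-quadratic convergence of the CR method, and they verified \eqref{eq:eb} for phase retrieval and low-rank matrix recovery. The result has since been extended to the Kurdyka--\L{}ojasiewicz setting~\cite{ZWL18}, to inexact subproblem solvers~\cite{RB23}, and to generalized metric subregularity~\cite{LMZ24}.

The theorem of~\cite{YZS19} is asymptotic. Its proof produces a contraction only at distance $O(1/(\kappa L))$ from $\X$, however large $\rho$ is. This leaves two questions. From how far away does \eqref{eq:eb} guarantee that the fast phase is reached within a bounded number of iterations? Could another method reach it sooner, or from farther away? For strongly convex functions with modulus $1/\kappa$, acceleration does help: Arjevani, Shamir and Shiff~\cite{ASS19} showed that the initial phase from distance $D$ has deterministic complexity $(\kappa LD)^{2/7}$, up to a logarithmic factor. Their lower bound is the best one we know of that applies under \eqref{eq:eb}.

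In this paper we answer both questions up to absolute constants. Let $\F(\kappa,L,\rho,D)$ be the class of functions, in any number of variables, that have an $L$-Lipschitz Hessian and bounded level sets and satisfy \eqref{eq:eb} and $\dist(0,\X)\le D$. Let $T_\epsilon(\F)$ be the worst-case number of queries that the best randomized method needs to get from the origin to within distance $\epsilon$ of $\X$, when each query returns all derivatives (see Definition~\ref{def:complexity}). Define the \emph{critical radius}
\[
r_c:=\Big(\frac{\rho^2}{\kappa L}\Big)^{1/3}.
\]

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that the following statements hold for $\F=\F(\kappa,L,\rho,D)$ whenever $\kappa L\rho\ge1$, $\kappa LD\ge1$, and $0<\kappa L\epsilon\le\frac12$.
\begin{enumerate}
\item[(i)] If $D\le r_c/5$, then
\[
\max\Big\{c(\kappa LD)^{3/2},\ \log_2\log_2\frac1{\kappa L\epsilon}-C\Big\}
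\le T_\epsilon(\F)\le
114(\kappa LD)^{3/2}+\log_2\log_2\frac1{\kappa L\epsilon}+2 .
\]
The upper bound is achieved by the CR method with regularization parameters in $[L,2L]$.
\item[(ii)] If $D\ge Cr_c$, then $T_\epsilon(\F)=\infty$.
\end{enumerate}
\end{thm}

Thus the CR method is optimal both in its iteration count and in the size of the region from which that count is guaranteed. The radius $r_c$ of this region is larger than $1/(\kappa L)$ by the factor $(\kappa L\rho)^{2/3}$, and smaller than $\rho$ by the factor $(\kappa L\rho)^{1/3}$.

The closest earlier construction is that of Carmon, Duchi, Hinder and Sidford~\cite{CDHS20}, who proved that the CR method is optimal for finding approximate stationary points of general nonconvex functions; see also~\cite{CGT17}. We borrow three ideas from them: a chain of coordinates that can only be discovered one at a time, its random rotation (which goes back to~\cite{WS16}), and a well that is hidden behind the last coordinate of the chain. Their functions are not designed to satisfy \eqref{eq:eb}, and a single-scale chain is ill-suited to our purpose. Along $N$ unit links the iterates travel a distance of order $\sqrt N$ with gradients of order one, which makes $\kappa LD$ at least of order $N$. We need $\kappa LD=O(N^{2/3})$. We therefore arrange the coordinates in a tree that works like a counter. When a block of coordinates is complete, one coordinate of larger scale records this fact and the whole block returns to zero. The difficulty is to do this at all scales with a bounded third derivative and without creating any additional critical point.

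Our analysis has two byproducts. First, for functions with a Lipschitz Hessian and bounded level sets, the separation of critical values assumed in~\cite[Theorem~1]{YZS19} is a consequence of the EB condition (Corollary~\ref{cor:sep}). Second, for gradient-dominated functions the optimal exponent is $3/4$ instead of $3/2$ (Corollary~\ref{cor:pl}). So these two conditions, which are locally equivalent at minimizers~\cite{RB23}, have different complexities. For first-order lower bounds under gradient domination, see~\cite{YFL23,MKT26}.

Section~\ref{sec:CR} recalls the CR method and fixes the oracle model. Section~\ref{sec:eb} studies the level sets of functions satisfying \eqref{eq:eb}, and Section~\ref{sec:upper} derives the upper bound. Section~\ref{sec:lower} contains the hard instances and completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} discusses the scope of the results.

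\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces, $[x,y]$ for the segment joining $x$ and $y$, and $\partial_j$ for the partial derivative in $x_j$. The set $\X=\{x:\nabla f(x)=0,\ \nabla^2f(x)\succeq0\}$ is closed, and $\hat x$ denotes any point of $\X$ nearest to $x$. Iterates carry superscripts. The letters $c$ and $C$, and the constants implicit in $O(\cdot)$ and $\Theta(\cdot)$, are absolute and may change from line to line.

\section{The Cubic Regularization Method and the Oracle Model}\label{sec:CR}
We work under the following standing assumption.

\begin{ass}\label{ass:lip}
The function $f$ is twice differentiable with $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ for all $x,y\in\RR^n$, and every level set $\{x:f(x)\le v\}$ is bounded.
\end{ass}

For $\sigma>0$, the cubic model of $f$ at $x$ is
\[
f_\sigma(p;x)=f(x)+\nabla f(x)^T(p-x)+\tfrac12(p-x)^T\nabla^2f(x)(p-x)+\tfrac\sigma6\|p-x\|^3 .
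\]

\begin{algo}[The CR Method]\label{alg:CR}
\normalfont Given $x^0$, for $k=0,1,\dots$ choose any $\sigma_k\in[L,2L]$ and let $x^{k+1}$ be any global minimizer of $f_{\sigma_k}(\cdot\,;x^k)$.
\end{algo}

We need the following known estimates, specialized to this range of parameters. Parts (i) and (ii) follow from \cite[Lemmas 1, 3 and 4]{NP06}, and part (iii) from \cite[Lemma~1]{YZS19}.

\begin{fact}\label{fact:CR}
Suppose that Assumption~\ref{ass:lip} holds, $\sigma\in[L,2L]$, and $x^+$ is a global minimizer of $f_\sigma(\cdot\,;x)$. Then:
\begin{enumerate}
\item[(i)] $f(p)\le f_\sigma(p;x)\le f(p)+\frac L2\|p-x\|^3$ for all $p$. In particular, $f(x^+)\le f(p)+\frac L2\|p-x\|^3$.
\item[(ii)] $f(x)-f(x^+)\ge\frac L{12}\|x^+-x\|^3$ and $\|\nabla f(x^+)\|\le\frac{3L}2\|x^+-x\|^2$.
\item[(iii)] $\|x^+-x\|\le(2+\sqrt5)\dist(x,\X)$.
\end{enumerate}
\end{fact}

Our lower bounds apply to a much larger class of methods.

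\begin{defi}\label{def:complexity}
An \emph{algorithm} starts at $x^0=0$. At each $x^k$ it receives the value of $f$ and all derivatives of $f$ that exist there. It then chooses $x^{k+1}$ as a measurable function of the answers received so far and of a random seed. For a class $\F$ of functions, $T_\epsilon(\F)$ is the least integer $T$ for which some algorithm achieves $\min_{k\le T}\dist(x^k,\X)\le\epsilon$ with probability at least $\frac12$ on every $f\in\F$. If there is no such integer, $T_\epsilon(\F)=\infty$.
\end{defi}

We shall often rescale. Suppose that $F$ has an $L_0$-Lipschitz Hessian and satisfies the EB condition with modulus $\kappa_0$ and radius $\rho_0$. For $\lambda>0$, the function
\begin{equation}\label{eq:scale}
f(x)=\frac L{L_0}\lambda^3F\Big(\frac x\lambda\Big)
\quad\text{has modulus }\frac{\kappa_0L_0}{L\lambda}\text{ and radius }\lambda\rho_0,
\end{equation}
and its Hessian is $L$-Lipschitz. Algorithms for $f$ correspond to algorithms for $F$, and Algorithm~\ref{alg:CR} corresponds to itself. In particular, we may take $\kappa=L=1$ after multiplying all lengths by $\kappa L$.

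\section{Level Sets under the Error Bound Condition}\label{sec:eb}
Throughout this section, $f$ satisfies Assumption~\ref{ass:lip} and \eqref{eq:eb}. We show that each point of $\X$ lies at the bottom of a well of depth $\rho^2/(2\kappa)$, on the whole of which the error bound is available. We begin with two lemmas.

\begin{lem}\label{lem:segment}
If $y\in\X$ and $x\in\RR^n$, then $f\le f(x)+\frac L3\|x-y\|^3$ on $[y,x]$.
\end{lem}
\begin{proof}
Let $d=\|x-y\|$ and $q=\frac12(x-y)^T\nabla^2f(y)(x-y)\ge0$. Taylor expansion at $y$ gives $f(y+t(x-y))\le f(y)+q+\frac L6d^3$ for $t\in[0,1]$, and also $f(x)\ge f(y)+q-\frac L6d^3$.
\end{proof}

The second lemma rests on the known phenomenon that an error bound forces the solution set to be a manifold~\cite{BI13,RB23}. We give a proof because the points of $\X$ are not known in advance to be local minimizers.

\begin{lem}\label{lem:local}
Every $\bar x\in\X$ has a neighborhood in which $f=f(\bar x)$ on $\X$ and $f>f(\bar x)$ off $\X$.
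\end{lem}
\begin{proof}
Let $J=\nabla^2f(\bar x)$ and let $P$ be the orthogonal projector onto the range of $J$. By the implicit function theorem, the set $\mathcal M=\{x:P\nabla f(x)=0\}\supset\X$ is, near $\bar x$, a $C^1$ graph over a ball in $\ker J$, tangent to $\ker J$ at $\bar x$. As $x\to\bar x$ we have $\hat x\to\bar x$, and hence
\[
\nabla f(x)=J(x-\hat x)+o(\|x-\hat x\|).
\]
For $x\in\mathcal M$ this gives $\nabla f(x)=(I-P)\nabla f(x)=o(\|x-\hat x\|)$. Close to $\bar x$, this is compatible with \eqref{eq:eb} only if $x=\hat x$. So $\X$ coincides near $\bar x$ with a connected $C^1$ manifold of critical points, on which $f$ is constant.

If $x\notin\X$ is close to $\bar x$, then $x-\hat x$ is normal to $\mathcal M$ at $\hat x$, so $(I-P)(x-\hat x)=o(\|x-\hat x\|)$. Since $J$ is positive definite on its range,
$f(x)-f(\hat x)=\frac12(x-\hat x)^TJ(x-\hat x)+o(\|x-\hat x\|^2)>0$.
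\end{proof}

The next proof derives growth from the gradient flow, as in~\cite{OV00} and \cite[Proposition~2]{YZS19}, and adds a connectedness argument.

\begin{prop}\label{prop:well}
Let $y\in\X$, and let $\Omega$ be the connected component of $\{x:f(x)<f(y)+\rho^2/(2\kappa)\}$ that contains $y$. Then $f=f(y)$ on $\Omega\cap\X$, and
\begin{equation}\label{eq:growth}
\dist^2(x,\X)\le2\kappa\,(f(x)-f(y))<\rho^2,\quad\forall x\in\Omega .
\end{equation}
\end{prop}
\begin{proof}
Let $\Phi_t$ be the flow of $\dot x=-\nabla f(x)$. As the level sets are bounded, each trajectory exists for all $t\ge0$, is bounded, and has only critical points as accumulation points. For $v\in f(\X)$, let $S_v$ be the compact set $\{x\in\X:f(x)=v\}$. Let $\mathcal A_v$ be the set of points whose trajectory has an accumulation point in $S_v$. The sets $\mathcal A_v$ are pairwise disjoint, because $v$ is the limit of $f$ along the trajectory.

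We first show that $\mathcal A_v$ is open. By Lemma~\ref{lem:local} and compactness, there is an $\eta\in(0,\rho)$ such that every $x$ with $0<\dist(x,S_v)\le\eta$ satisfies $x\notin\X$ and $f(x)>v$. By \eqref{eq:eb}, no such $x$ is critical. Let $v'>v$ be the minimum of $f$ on $\{x:\dist(x,S_v)=\eta\}$. The open set $\mathcal W=\{x:\dist(x,S_v)<\eta,\ f(x)<v'\}$ contains $S_v$ and is forward invariant, and all critical points in its closure belong to $S_v$. Hence $\mathcal A_v=\bigcup_{t\ge0}\Phi_t^{-1}(\mathcal W)$, which is open.

Next, let $x\in\mathcal A_v$ and $m(t)=\min\{\dist(\Phi_tx,\X),\rho\}^2$. This function is locally Lipschitz, and \eqref{eq:eb} gives, for almost all $t$,
\[
|m'(t)|\le2\kappa\|\nabla f(\Phi_tx)\|^2=-2\kappa\frac d{dt}f(\Phi_tx).
\]
Integrating up to a sequence of times along which $\Phi_tx$ approaches $S_v$, we obtain
\begin{equation}\label{eq:flow}
\min\{\dist(x,\X),\rho\}^2\le2\kappa\,(f(x)-v).
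\end{equation}
By continuity, \eqref{eq:flow} holds on the closure of $\mathcal A_v$, which is also forward invariant.

Now take $v=f(y)$, and let $x\in\Omega$ lie in the closure of $\mathcal A_v$. By \eqref{eq:flow}, the trajectory of $x$ stays within distance $\rho$ of $\X$. Its accumulation points are critical, so they lie in $\X$ by \eqref{eq:eb}. Thus $x\in\mathcal A_w$ for some $w$. The open set $\mathcal A_w$ meets $\mathcal A_v$, so $w=v$. It follows that $\Omega\cap\mathcal A_v$ is non-empty, open and closed in $\Omega$, and therefore $\Omega\subset\mathcal A_v$. Now \eqref{eq:flow} gives \eqref{eq:growth}. The points of $\Omega\cap\X$ are fixed by the flow, so they belong to $S_v$.
\end{proof}

\begin{coro}\label{cor:sep}
Under Assumption~\ref{ass:lip} and \eqref{eq:eb}, any $y,y'\in\X$ with $\|y-y'\|\le r_c$ satisfy $f(y)=f(y')$.
\end{coro}
\begin{proof}
By Lemma~\ref{lem:segment}, $f\le f(y)+\frac L3\|y-y'\|^3<f(y)+\rho^2/(2\kappa)$ on $[y',y]$. Hence $y'\in\Omega\cap\X$.
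\end{proof}

\section{Iteration Complexity of the CR Method}\label{sec:upper}
We can now prove a non-asymptotic form of \cite[Theorem~2]{YZS19}.

\begin{thm}\label{thm:upper}
Suppose that Assumption~\ref{ass:lip} and \eqref{eq:eb} hold, $\dist(x^0,\X)\le D\le r_c/5$, and $0<\kappa L\epsilon\le\frac12$. Then Algorithm~\ref{alg:CR} attains $\dist(x^k,\X)\le\epsilon$ for some
\[
k\le114(\kappa LD)^{3/2}+\log_2\log_2\frac1{\kappa L\epsilon}+2 .
\]
\end{thm}
\begin{proof}
We may assume that $\kappa=L=1$, so that $125D^3\le\rho^2$. Let $y=\hat x^0$, let $\Omega$ be as in Proposition~\ref{prop:well}, and write $\delta_k=f(x^k)-f(y)$ and $d_k=\dist(x^k,\X)$. By Fact~\ref{fact:CR}, the sequence $\{\delta_k\}$ is non-increasing and $\delta_1\le D^3/2$.

We first show that $x^k\in\Omega$ for all $k\ge1$. Fact~\ref{fact:CR}(iii) gives $\|x^1-y\|\le(3+\sqrt5)D$. By Lemma~\ref{lem:segment}, $f-f(y)\le49D^3<\rho^2/2$ on $[y,x^1]$, so $x^1\in\Omega$. Now let $s=x^{k+1}-x^k$. We have $\nabla f(x^k)^Ts\le0$, since otherwise $-s$ would give a smaller model value. The derivative of $t\mapsto f_{\sigma_k}(x^k+ts;x^k)$ is convex on $[0,1]$, non-positive at $0$, and zero at $1$. Hence it is non-positive on $[0,1]$, and Fact~\ref{fact:CR}(i) yields $f\le f(x^k)$ on $[x^k,x^{k+1}]$. The claim follows by induction. By \eqref{eq:eb} and \eqref{eq:growth},
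\begin{equation}\label{eq:avail}
d_k\le\|\nabla f(x^k)\|\quad\text{and}\quad d_k^2\le2\delta_k,\quad\forall k\ge1 .
\end{equation}

Next we show that
\begin{equation}\label{eq:cube}
\delta_{k+1}\le\tfrac12d_k^3,\quad\forall k\ge1 .
\end{equation}
This is clear if $d_k\ge D$. Otherwise Lemma~\ref{lem:segment} gives $f-f(y)\le D^3/2+D^3/3<\rho^2/2$ on $[\hat x^k,x^k]$. Then $\hat x^k\in\Omega\cap\X$, so $f(\hat x^k)=f(y)$, and \eqref{eq:cube} follows from Fact~\ref{fact:CR}(i) with $p=\hat x^k$.

Combining Fact~\ref{fact:CR}(ii) with \eqref{eq:avail} and \eqref{eq:cube}, we obtain for $k\ge2$
\[
\delta_{k-1}-\delta_{k+1}\ge\frac1{12}\|x^k-x^{k-1}\|^3\ge\frac1{12}\Big(\frac{2d_k}3\Big)^{3/2}\ge\frac1{16}\sqrt{\delta_{k+1}} .
\]
If $\sqrt{\delta_{k+1}}\ge\frac1{80}$, this implies $\sqrt{\delta_{k-1}}\ge\sqrt{\delta_{k+1}}+\frac1{80}$. Hence $\sqrt{\delta_{k_0}}<\frac1{80}$ for some $1\le k_0\le1+160\sqrt{\delta_1}\le1+114D^{3/2}$, and then $d_{k_0}<\frac1{54}$ by \eqref{eq:avail}.

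From here we follow~\cite{YZS19}. By \eqref{eq:avail} and Fact~\ref{fact:CR}, $d_{k+1}\le\frac32(2+\sqrt5)^2d_k^2\le27d_k^2$. Therefore $27d_{k_0+j}\le2^{-2^j}$ for all $j\ge0$, and it suffices to take $j=\lceil\log_2\log_2(1/\epsilon)\rceil$.
\end{proof}

\section{Lower Bounds for Arbitrary Methods}\label{sec:lower}
We now show that each of the three features of Theorem~\ref{thm:upper} is necessary: the term $(\kappa LD)^{3/2}$, the restriction $D=O(r_c)$, and the doubly logarithmic term.

\subsection{Building Blocks}
Fix non-decreasing $C^\infty$ functions $g,a:\RR\to[0,1]$, with bounded derivatives of each order, as follows.
\begin{itemize}
\item $g=0$ on $(-\infty,2]$, $g=1$ on $[3,\infty)$, $g'>0$ on $(2,3)$, $g(\frac52)=\frac12$, and $g$ is concave on $[\frac52,\infty)$.
\item $a'>0$ on $(-\infty,4)$, $a=1$ on $[4,\infty)$, and $a$ is concave on $[-1,\infty)$.
\end{itemize}
Both are distribution functions of suitable smooth unimodal densities. Set
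\[
b(z)=a(z)g(z+1),\qquad\chi=1-g,\qquad K=4/a'(3).
\]
Then $b$ is non-decreasing, $0\le b\le a$, $b=0$ on $(-\infty,1]$, and $b=a$ on $[2,\infty)$. Moreover,
\begin{equation}\label{eq:push}
Ka'\ge4\ \text{ on }[-1,3],\qquad\text{and so}\qquad z-Ka'(z)\le-1\ \text{ for all }z\le3 .
\end{equation}

\begin{defi}
Let $n\ge N$. A smooth function $F(x)=\Psi(x_1,\dots,x_N,\|x\|)$ on $\RR^n$ is an \emph{$(N,\beta,R)$-chain} if $\Psi(y,t)$ does not depend on $y$ when $t>R$, and if for each $k\in\{1,\dots,N\}$,
\[
\Psi(y,t)=\Psi(y_1,\dots,y_k,0,\dots,0,t)\quad\text{whenever }|y_j|<\beta\text{ for all }j\ge k .
\]
\end{defi}

The following lemma is a version of the random rotation argument of~\cite{WS16,CDHS20}.

\begin{lem}\label{lem:hide}
Let $F$ be an $(N,\beta,R)$-chain on $\RR^n$, where $n\ge N+2(R/\beta)^2\ln(8N^2)$. For every algorithm there is an orthogonal matrix $U$, with columns $U_1,\dots,U_n$, such that the following holds with probability at least $\frac34$. On the function $x\mapsto F(U^Tx)$, each of the iterates $x^0,\dots,x^{N-1}$ satisfies $\|x^k\|>R$ or $|U_N^Tx^k|<\beta$.
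\end{lem}
\begin{proof}
Draw $U$ uniformly at random. Consider a simulated run in which, for $k=1,\dots,N$, the query $\tilde x^{k-1}$ is answered according to the function $x\mapsto\Psi(U_1^Tx,\dots,U_k^Tx,0,\dots,0,\|x\|)$. Then $\tilde x^{k-1}$ is determined by the seed and $U_1,\dots,U_{k-1}$. Given these, each $U_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension greater than $n-N$. For a uniform unit vector $u\in\RR^m$ and $\|x\|\le R$, we have $\Pr(|u^Tx|\ge\beta)\le2\exp(-m\beta^2/(2R^2))$; see \cite[Lemma~2.2]{B97}. A union bound over the pairs $k\le j\le N$ shows that, with probability at least $\frac34$, every $k\le N$ satisfies
\[
\|\tilde x^{k-1}\|>R\qquad\text{or}\qquad|U_j^T\tilde x^{k-1}|<\beta\ \text{ for }j=k,\dots,N .
\]
On this event, each simulated function agrees with $F(U^T\cdot)$ in a neighborhood of the corresponding query. By induction, the simulated run is then the true run. Averaging over $U$ gives a matrix with the required property.
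\end{proof}

\subsection{The Cost of Reaching the Fast Phase}
The goal of this subsection is the following theorem.

\begin{thm}\label{thm:tree}
There are absolute constants $c,C>0$ with the following property. If $\kappa LD\ge C$, then there are integers $N\ge c(\kappa LD)^{3/2}$ and $n=O(N^2\log(2N))$ such that, for every algorithm, some $C^\infty$ function $f\in\F(\kappa,L,\infty,D)$ on $\RR^n$ satisfies:
\begin{enumerate}
\item[(i)] $f$ has exactly one critical point $x^*$, with $\|x^*\|=D$ and $\nabla^2f(x^*)\succ0$;
\item[(ii)] with probability at least $\frac34$, $\|x^k-x^*\|>D/2$ for all $k<N$.
\end{enumerate}
\end{thm}

\subsubsection{The Construction}
Take a complete $8$-ary tree of height $H\ge0$, in which the set $\ch(v)$ of children of each node $v$ is ordered from left to right. We write $w\preceq v$ if $w$ lies in the subtree rooted at $v$, and $w\prec v$ if in addition $w\ne v$. A node at height $h$ has \emph{scale} $\ell_v=2^h$. Leaves have scale $1$ and the root has scale $\Lambda:=2^H$. The number $N$ of nodes lies between $\Lambda^3$ and $2\Lambda^3$. With $B_v:=\sum_{w\prec v}\ell_w^2$, we have
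\begin{equation}\label{eq:mass}
\ell_v^2+B_v=\sum_{j=0}^h8^{h-j}4^j\le2\ell_v^3 .
\end{equation}
Number the nodes $1,\dots,N$ in post-order: first the subtrees of the children from left to right, then the node itself. The root is node $N$. We identify the nodes with the first $N$ coordinates of $\RR^n$ and put
\[
z_v=\frac{x_v}{\ell_v},\qquad g_v=g(z_v),\qquad
\pi_v=\prod_{u\in\ch(v)}g_u,\qquad
\gamma_v=\prod_{u\text{ a sibling to the left of }v}g_u .
\]
Empty products equal $1$. Starting from the leaves, define
\begin{equation}\label{eq:V}
\varphi_v=\pi_va(z_v)+(1-\pi_v)b(z_v),\qquad
V_v=\ell_v^2\varphi_v+g_vB_v+(1-g_v)\sum_{u\in\ch(v)}\gamma_uV_u .
\end{equation}
Write $V=V_N$. For a number $R\ge1$ chosen below, the hard function is
\begin{equation}\label{eq:F}
F(x)=\tfrac12\|x\|^2-K\chi(\|x\|/R)\,V(x).
\end{equation}

Informally, a node is finished once $z_v\ge3$. The factor $\gamma_u$ switches on a subtree when its left siblings are finished. When all children of $v$ are finished, $a$ pushes $z_v$ away from zero, and from $z_v=2$ on, $b$ sustains this push without their help. When $v$ is finished, the constant $B_v$ replaces the contribution of its descendants, and the quadratic term returns them to zero.

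Since $B_v=\sum_{u\in\ch(v)}(\ell_u^2+B_u)$, induction on the height gives
\[
0\le\sum_{u\in\ch(v)}\gamma_uV_u\le B_v\qquad\text{and}\qquad0\le V_v\le\ell_v^2+B_v .
\]
Together with $b\le a$, the same induction shows that every $V_v$ is non-decreasing in every coordinate. We also note that
\begin{equation}\label{eq:finished}
V_v=\ell_v^2a(z_v)+B_v\quad\text{whenever }z_v\ge3 .
\end{equation}

\begin{lem}\label{lem:chain}
The function $F$ is an $(N,1,3R)$-chain.
\end{lem}
\begin{proof}
For $\|x\|>3R$ we have $F(x)=\frac12\|x\|^2$. Regard $V$ as a polynomial in the quantities $a(z_v)$, $b(z_v)$ and $g_v$. By \eqref{eq:V}, it is affine in $a(z_w)$, with a coefficient that is a multiple of $\pi_w\prod_{v\succeq w}\gamma_v$. For $w>1$ this product contains the factor $g_{w-1}$. Indeed, if $w$ is not a leaf, then $w-1$ is its last child. If $w$ is a leaf, then $w-1$ is a left sibling of $w$ or of one of its ancestors.

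Suppose that $|x_j|<1$ for $k\le j\le N$. Then $g_j=b(z_j)=0$ for these $j$, and the coefficient of $a(z_w)$ vanishes for every $w>k$. So $V$ does not change when $x_{k+1},\dots,x_N$ are set to zero.
\end{proof}

\subsubsection{Lipschitz Continuity of $\nabla^2F$}
Each coordinate affects every term in the subtree below it, so the next bound is not a term-by-term estimate. The inequality \eqref{eq:sobolev} behind it is a discrete analogue of the Sobolev embedding of $\dot H^{1/6}(\RR)$ into $L^3(\RR)$.

\begin{prop}\label{prop:smooth}
The function $V$ and its first two derivatives are $O(\Lambda^3)$, and its third derivative is $O(1)$, uniformly in $x$ and $H$.
\end{prop}
\begin{proof}
For $w\preceq v$, define $Q_{w,w}=\varphi_w$ and $Q_{v,w}=g_v+(1-g_v)\gamma_uQ_{u,w}$, where $u$ is the child of $v$ with $w\preceq u$. By \eqref{eq:V} and induction,
\[
V=\sum_w\ell_w^2\,Q_{N,w}.
\]
Each $Q_{N,w}$ is a polynomial in $a(z_w)$, $b(z_w)$ and certain $g_u$, where $u$ is the root or a child of a node $v\succeq w$. This polynomial is affine in each argument and maps the unit cube into $[0,1]$. Its partial derivatives of order at most three are therefore bounded by $4$ on the cube.

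Fix a unit vector $\xi$ and set
\[
\eta_v=\Big(\xi_v^2+\sum_{u\in\ch(v)}\xi_u^2\Big)^{1/2},\qquad A_w=\sum_{v\succeq w}\frac{\eta_v}{\ell_v}.
\]
Then $\|\eta\|^2\le2$ and $A_w\le2\|\eta\|/\ell_w$. The $i$th derivative along $\xi$ of an argument that depends on $z_u$ is $O((|\xi_u|/\ell_u)^i)$, and the sum of $|\xi_u|/\ell_u$ over all arguments of $Q_{N,w}$ is $O(A_w)$. The chain rule now gives
\begin{equation}\label{eq:dir}
\Big|\frac{d^i}{dt^i}V(x+t\xi)\Big|\le C\sum_w\ell_w^2A_w^i,\qquad i=0,1,2,3 .
\end{equation}
For $i\le2$, the right-hand side is $O(\Lambda^3)$ by \eqref{eq:mass}.

For $i=3$, ordering the three factors of $A_w^3$ along the path to the root gives
$A_w^3\le6\sum_{w\preceq u\preceq v}(\eta_u/\ell_u)(\eta_v/\ell_v)A_v$, where the sum is over $u$ and $v$. We multiply by $\ell_w^2$, sum over $w\preceq u$ using \eqref{eq:mass}, and insert $A_v\le2\|\eta\|/\ell_v$. This yields
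\[
\sum_w\ell_w^2A_w^3\le24\|\eta\|\sum_{u\preceq v}\Big(\frac{\ell_u}{\ell_v}\Big)^2\eta_u\eta_v .
\]
Among the pairs $u\preceq v$ whose heights differ by $m$, each $u$ occurs at most once and each $v$ at most $8^m$ times. By the Cauchy--Schwarz inequality, the sum of $\eta_u\eta_v$ over these pairs is at most $8^{m/2}\|\eta\|^2$. Hence
\begin{equation}\label{eq:sobolev}
\sum_w\ell_w^2A_w^3\le24\|\eta\|^3\sum_{m\ge0}4^{-m}8^{m/2}=24\|\eta\|^3\sum_{m\ge0}2^{-m/2}=O(1).
\end{equation}
By polarization, the directional bounds \eqref{eq:dir} imply the same bounds for the operator norms.
\end{proof}

For $i\le3$, the $i$th derivative of $x\mapsto\chi(\|x\|/R)$ is $O(R^{-i})$. By Proposition~\ref{prop:smooth}, $\|\nabla F(x)-x\|=O(\Lambda^3)$ for every choice of $R\ge1$. We fix $R=C_0\Lambda^3$, with an absolute constant $C_0\ge4$ so large that
\begin{equation}\label{eq:far}
\|\nabla F(x)-x\|\le R,\quad\forall x\in\RR^n .
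\end{equation}
With this choice, the product rule and Proposition~\ref{prop:smooth} show that $\nabla^2F$ is $L_0$-Lipschitz for an absolute constant $L_0$. The level sets of $F$ are bounded because $V$ is bounded.

\subsubsection{Critical Points and the EB Condition}
\begin{prop}\label{prop:tree-eb}
The function $F$ has exactly one critical point $x^*$. It lies on the $N$th coordinate axis, with $3\Lambda<x^*_N<4\Lambda$ and $\nabla^2F(x^*)\succeq I$. Moreover, for all $x\in\RR^n$,
\begin{equation}\label{eq:tree-eb}
\|x-x^*\|\le22\Lambda\|\nabla F(x)\|,\qquad F(x)-F(x^*)\le(162+2K)\Lambda^3\|\nabla F(x)\|^2 .
\end{equation}
\end{prop}
\begin{proof}
Write $G=\|\nabla F(x)\|$. On the convex set $\mathcal C=\{x:\|x\|<2R,\ z_N\ge3\}$, equation \eqref{eq:finished} gives
\[
F(x)=\tfrac12\|x\|^2-K\Lambda^2a(x_N/\Lambda)-KB_N .
\]
This function is $1$-strongly convex on $\mathcal C$ by the concavity of $a$. By \eqref{eq:push} and $a'(4)=0$, the equation $z=Ka'(z)$ has a root in $(3,4)$, which gives a critical point $x^*\in\mathcal C$ of the stated form. Strong convexity yields $\|x-x^*\|\le G$ and $F(x)-F(x^*)\le G^2/2$ on $\mathcal C$.

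We claim that
\begin{equation}\label{eq:claim}
G\ge1\quad\text{and}\quad\|x\|\le18\Lambda G,\qquad\forall x\notin\mathcal C .
\end{equation}
This implies \eqref{eq:tree-eb}, and hence the uniqueness of $x^*$, because $\|x^*\|\le4\Lambda$, $F(x)\le\frac12\|x\|^2$ and $F(x^*)\ge-2K\Lambda^3$. If $\|x\|\ge2R$, then \eqref{eq:far} gives $G\ge\|x\|/2$, and \eqref{eq:claim} holds. So let $\|x\|<2R$ and $z_N<3$. Then $\nabla F(x)=x-K\nabla V(x)$.

We first find a coordinate with a large partial derivative. Descend from the root by the following rule. If the current node $v$ has $z_v<2$ and some child $u$ has $z_u<3$, move to the leftmost such child. Otherwise stop. Let $w$ be the last node visited. Then $z_w<3$, and either $z_w\ge2$ or $\pi_w=1$. In both cases $\partial\varphi_w/\partial z_w=a'(z_w)$. Every move from $v$ to $u$ has $(1-g_v)\gamma_u=1$, and all other contributions to the derivative of \eqref{eq:V} are non-negative. Therefore $\partial_wV\ge\partial_wV_w\ge\ell_wa'(z_w)$. By \eqref{eq:push}, $\partial_wF\le\ell_w(z_w-Ka'(z_w))\le-\ell_w$, so
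\begin{equation}\label{eq:witness}
G\ge\ell_w\ge1 .
\end{equation}

Call a coordinate $t$ \emph{active} if $x_t>0$ and $\partial_tV(x)>0$. An active coordinate satisfies $0<x_t<4\ell_t$, since $a$, $b$ and $g$ are constant on $[4,\infty)$. Every other coordinate, including each $t>N$, satisfies $|x_t|\le|\partial_tF(x)|$, since $\partial_tF=x_t-K\partial_tV$ and $\partial_tV\ge0$. Hence
\begin{equation}\label{eq:active}
\|x\|^2\le G^2+16\sum_{t\text{ active}}\ell_t^2 .
\end{equation}

Let $p$ be the parent of $w$, or $p=w$ if $w$ is the root. We show that every active node lies in the subtree of $p$, or is the root, or is a child of a node $v\succ p$. Any other node $t$ satisfies $t\prec u$, where $u$ is a sibling of a node $u'\succeq p$ and $u\ne u'$. The descent passed through $u'$ without stopping, so $z_{u'}<2$. The coordinate $x_t$ enters $V$ only through the factor $V_u$ in the product $\gamma_uV_u$. If $u$ is to the right of $u'$, then $\gamma_u=0$. If $u$ is to the left of $u'$, then $z_u\ge3$, and $V_u$ does not depend on $x_t$ by \eqref{eq:finished}. In both cases $\partial_tV(x)=0$, as required.

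By \eqref{eq:mass}, \eqref{eq:witness} and $\ell_p\le2\ell_w\le2\Lambda$, it follows that
\[
\sum_{t\text{ active}}\ell_t^2\le2\ell_p^3+\Lambda^2+8\sum_{h<H}4^h\le16\ell_w^3+4\Lambda^2\le20\Lambda^2G^2 .
\]
Inserting this into \eqref{eq:active} gives $\|x\|^2\le321\Lambda^2G^2$, which proves \eqref{eq:claim}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:tree}}
Assume that $\kappa LD\ge88L_0$, and let $H$ be the largest integer with $88L_0\Lambda^2\le\kappa LD$. Then $N\ge\Lambda^3>(\kappa LD/(352L_0))^{3/2}$. Rescale $F$ as in \eqref{eq:scale} with $\lambda=D/\|x^*\|\ge D/(4\Lambda)$. The new function has an $L$-Lipschitz Hessian, and its critical point has norm $D$. By Proposition~\ref{prop:tree-eb}, it satisfies the EB condition with infinite radius and modulus
\[
\frac{22\Lambda L_0}{L\lambda}\le\frac{88L_0\Lambda^2}{LD}\le\kappa .
\]
Rotations preserve these properties. In the original coordinates, any $x$ with $\|x\|>3R$ or $|x_N|<1$ satisfies $\|x-x^*\|>\|x^*\|/2$. Since $R=O(N)$, Lemmas~\ref{lem:hide} and~\ref{lem:chain} give statement (ii) in dimension $O(N^2\log(2N))$.\qed

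\subsection{Beyond the Critical Radius}
The next theorem shows that the restriction $D=O(r_c)$ cannot be lifted by any method.

\begin{thm}\label{thm:radius}
There is an absolute constant $C$ with the following property. Suppose that $1\le\kappa L\rho<\infty$ and $D\ge Cr_c$. Then, for every integer $N\ge2$ and every algorithm, some $C^\infty$ function $f\in\F(\kappa,L,\rho,D)$ satisfies statements (i) and (ii) of Theorem~\ref{thm:tree}. Its dimension is polynomial in $N$ and $\kappa L\rho$.
\end{thm}

The idea is as follows. A gentle slope carries the iterates out of the region in which \eqref{eq:eb} holds. Out there the gradient may be tiny, so a chain of any length fits. Only its last link reveals the well next to the starting point.

\subsubsection{The Construction}
Let $r\ge1$. In this subsection the scales are $\ell_1=r$ and $\ell_j=1/(N+1-j)$ for $2\le j\le N$, and again $z_j=x_j/\ell_j$. Note that $z_N=x_N$. Let $e_N$ be the $N$th unit vector, let $x^*=4e_N$, and define
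\[
W(x)=Ka(z_1)+\sum_{j=2}^N\ell_j^3\,g(z_{j-1})\,a(z_j),\qquad
q(x)=1-\exp\Big(-\frac{\|x-x^*\|^2}{2r^2}\Big).
\]
Then $0\le W\le K+2$. Also, $\partial_jW\ge0$, with equality if $j>N$ or $z_j\ge4$. Since $\sum_{j\ge2}\ell_j^3\le2$, there is an absolute constant $\omega>0$ such that $4\sum_{j\le N}\ell_j\partial_jW\le\omega$ everywhere. Consequently,
\begin{equation}\label{eq:omega}
\nabla W(x)^T(x-x^*)\le\omega,\quad\forall x\in\RR^n .
\end{equation}
With $M=K+3+\omega$, so that $M-W-q\ge\omega$, put
\begin{align*}
E_0(x)&=(1-g(x_N))\,(M-W(x))+g(x_N)\,q(x),\\
E(x)&=\chi\Big(\frac{\|x\|}{6r}\Big)E_0(x)+M'\int_0^{\|x\|}g\Big(\frac t{4r}\Big)\,dt .
\end{align*}

To choose $M'$, note that $\ell_{j-1}\ge\ell_j/2$. For $i=1,2,3$, the $i$th derivative along $\xi$ of the term of $W$ with index $j\ge2$ is therefore $O(\ell_j^{3-i}(|\xi_{j-1}|+|\xi_j|)^i)$. Summing over $j$, we see that the first three derivatives of $W$ are $O(1)$. The same holds for $q$, and hence for the first summand of $E$. We let $M'$ be an absolute constant exceeding the supremum of the gradient norm of that summand. Then $E$ has bounded level sets, and $\nabla^2E$ is $L_1$-Lipschitz for an absolute constant $L_1\ge1$.

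If $|x_j|<1/N$ for $k\le j\le N$, then $g(z_j)=0$ for these $j$. In this case $E_0=M-W$, and the terms of $W$ with $j>k$ vanish. So $E$ is an $(N,1/N,18r)$-chain.

\subsubsection{Critical Points and the EB Condition}
\begin{prop}\label{prop:radius}
The point $x^*$ is the only critical point of $E$, and $\nabla^2E(x^*)=r^{-2}I$. Moreover, $E$ satisfies the EB condition with modulus $4r^2$ and radius $r$.
\end{prop}
\begin{proof}
Near $x^*$ we have $E=q$, which gives the gradient and the Hessian at $x^*$. With $g$ and $g'$ evaluated at $x_N$, we can write
\[
\nabla E_0=g\nabla q-\zeta,\qquad\text{where}\quad\zeta=g'\,(M-W-q)\,e_N+(1-g)\nabla W .
\]
The vector $\nabla q$ is a positive multiple of $x-x^*$. The entries of $\zeta$ are non-negative, and $\zeta_j=0$ if $j>N$ or $z_j\ge4$. We exclude other critical points in three regions.

If $\|x\|\ge12r$, the second summand of $E$ has a gradient of norm $M'$, so $\nabla E(x)\ne0$.

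If $8r<\|x\|<12r$, let $x'$ be obtained from $x$ by setting to zero the coordinates $j\le N$ with $0\le z_j\le4$. Then $\|x-x'\|^2\le16(r^2+2)<\|x\|^2$, so $x'\ne0$. Coordinate by coordinate, we have $\zeta^Tx'\le0$ and $(x-x^*)^Tx'\ge0$. The gradient of the second summand of $E$ is a positive multiple of $x$. Hence $\nabla E(x)^Tx'>0$.

If $\|x\|\le8r$, then $\nabla E=\nabla E_0$. For $x_N\ge3$ this equals $\nabla q$, which vanishes only at $x^*$. For $2<x_N<3$ we have $\partial_NE<0$. For $x_N\le2$ we have $\nabla E=-\nabla W$, and the smallest $j$ with $z_j<3$ satisfies $\partial_jW>0$ because $a'(z_j)>0$.

Finally, let $d=\|x-x^*\|\le r$. Then $\|x\|\le8r$ and $|z_1|\le1$. If $g\le\frac12$, then \eqref{eq:push} gives
\[
\partial_1E\le\frac1{2r}-\frac12\cdot\frac4r\le-\frac1r,
\]
so $\|\nabla E(x)\|\ge d/r^2$. If $g>\frac12$, then $(4-x_N)g'\ge1-g$: both sides vanish for $x_N\ge3$, and for $\frac52<x_N<3$ the inequality follows from the concavity of $g$. Together with \eqref{eq:omega}, this gives
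\[
\zeta^T(x-x^*)\le-(4-x_N)g'\omega+(1-g)\omega\le0 .
\]
Therefore $\nabla E(x)^T(x-x^*)\ge\frac12e^{-1/2}d^2/r^2\ge d^2/(4r^2)$. In both cases $d\le4r^2\|\nabla E(x)\|$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:radius}}
Take $r=(\kappa L\rho)^{1/3}$, so that $r_c=r^2/(\kappa L)$, and assume that $D\ge16L_1r_c$. Rescale $E$ as in \eqref{eq:scale} with $\lambda=D/4$. The critical point then has norm $D$. By Proposition~\ref{prop:radius}, the EB condition holds with modulus $16L_1r^2/(LD)\le\kappa$ and radius $rD/4\ge4L_1\rho\ge\rho$. In the original coordinates, any $x$ with $\|x\|>18r$ or $|x_N|<1/N$ satisfies $\|x-x^*\|>\|x^*\|/2$. Lemma~\ref{lem:hide} now gives the result in dimension $O(r^2N^2\log N)$.\qed

\medskip
\noindent{\bf Remark.} The functions in Theorem~\ref{thm:radius} satisfy all hypotheses of \cite[Theorem~2]{YZS19}. So the CR method does converge Q-quadratically to $x^*$ on each of them. What fails is any bound in terms of $(\kappa,L,\rho,D)$ on when this begins.

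\subsection{The Fast Phase}
A lower bound of order $\log\log(1/\epsilon)$ is classical; see \cite[Section~8.1.1]{NY83} and~\cite{ASS19}. We include a short proof of the form that we need, which has leading coefficient one and allows randomization.

\begin{prop}\label{prop:loglog}
There is an absolute constant $C$ with the following property. For every algorithm there is a $1$-strongly convex function $f:\RR\to\RR$, with $1$-Lipschitz second derivative and minimizer $x^*\in[0,1]$, such that with probability at least $\frac34$ we have $|x^k-x^*|>2^{-C2^k}$ for all $k\ge0$.
\end{prop}
\begin{proof}
Let $\psi(s)=s\chi(|s|)$, and choose $\theta\in(0,\frac12]$ such that $2\theta|\psi''|\le1$ and $2\theta|\psi'''|\le1$ everywhere. Let $d_0=1$ and $d_{j+1}=2^{-j-6}\theta d_j^2$. Taking logarithms shows that $d_{j+1}\ge2^{-C2^j}$. Draw $t_j$ independently and uniformly from $[0,\theta d_j^2]$, put $m_j=\sum_{i<j}t_i$, and define
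\[
f(x)=x^2-2\sum_{j\ge0}t_jd_j\,\psi\Big(\frac{x-m_j}{d_j}\Big).
\]
The $j$th term vanishes outside $I_j=[m_j-3d_j,m_j+3d_j]$. It is affine on $(m_j-2d_j,m_j+2d_j)$, which contains $I_{j+1}$. So the second derivatives of the terms have disjoint supports. The series converges in $C^2$, and by the choice of $\theta$, $f''\ge1$ and $f''$ is $1$-Lipschitz. The point $x^*=\sum_jt_j\in[0,1]$ lies in every $I_j$, so $f'(x^*)=2x^*-2\sum_jt_j=0$.

Consider a simulated run in which the query $\tilde x^k$ is answered using only the terms with $j\le k$. Then $\tilde x^k$ is determined by the seed and $t_0,\dots,t_{k-1}$, and
\[
\Pr\big(|\tilde x^k-m_{k+1}|\le4d_{k+1}\big)\le\frac{8d_{k+1}}{\theta d_k^2}=2^{-k-3}.
\]
With probability at least $\frac34$, none of these events occurs. Then $\tilde x^k\notin I_{k+1}$ for all $k$, so the simulated run is the true run, and $|x^k-x^*|>d_{k+1}$. Averaging over $(t_j)_{j\ge0}$ completes the proof.
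\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The hypotheses imply $\epsilon\le D/2$, so statement (ii) follows from Theorem~\ref{thm:radius}. The upper bound in (i) is Theorem~\ref{thm:upper}. Since $\F(\kappa,L,\infty,D)\subset\F$, Theorem~\ref{thm:tree} gives $T_\epsilon(\F)\ge c(\kappa LD)^{3/2}$ when $\kappa LD\ge88L_0$. In the remaining range, the function $(x-D)^2/(2\kappa)$ shows that $T_\epsilon(\F)\ge1$, which suffices after decreasing $c$. Finally, the functions of Proposition~\ref{prop:loglog}, rescaled with $\lambda=1/(\kappa L)$, belong to $\F$. Hence $T=T_\epsilon(\F)$ satisfies $2^{-C2^T}<\kappa L\epsilon$, which is the second lower bound in (i).\qed

\medskip
The same functions determine the complexity of the gradient-dominated class studied in~\cite{NP06,YZS19}. Let $\mathcal G(\tau,L,D)$ consist of the functions that satisfy Assumption~\ref{ass:lip}, $\dist(0,\X)\le D$, and $f(x)-\min f\le\tau\|\nabla f(x)\|^2$ for all $x$. The upper bound below is essentially \cite[Theorem~7]{NP06}.

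\begin{coro}\label{cor:pl}
If $\tau LD\ge1$ and $0<\tau L\epsilon\le\frac14$, then
\[
T_\epsilon(\mathcal G(\tau,L,D))=\Theta\Big((\tau LD)^{3/4}+\log_2\log_2\frac1{\tau L\epsilon}\Big),
\]
and Algorithm~\ref{alg:CR} attains this order.
\end{coro}
\begin{proof}
Under \eqref{eq:scale}, the constant $\tau$ transforms in the same way as the modulus. By \eqref{eq:tree-eb}, the function $F$ rescaled with $\lambda=D/\|x^*\|$ has gradient domination constant $O(\Lambda^4/(LD))$. For large $\tau LD$ we may thus take $N\ge\Lambda^3\ge c(\tau LD)^{3/4}$. The functions of Proposition~\ref{prop:loglog} are gradient-dominated with constant $\frac12$. The lower bound now follows as in the proof of Theorem~\ref{thm:main}.

For the upper bound, take $\tau=L=1$ and let $\delta_k=f(x^k)-\min f$. Here $\X$ is the set of minimizers. Fact~\ref{fact:CR} gives $\delta_1\le D^3/2$ and $\delta_{k-1}-\delta_k\ge\delta_k^{3/4}/23$. So $\delta_{k-1}^{1/4}\ge\delta_k^{1/4}+\frac1{100}$ as long as $\delta_k\ge1$, and $\delta_k<1$ after $O(D^{3/4})$ iterations. The proof of \cite[Proposition~2]{YZS19} shows that $\dist^2(x,\X)\le4\tau(f(x)-\min f)$ for all $x$. Hence $\dist(x^k,\X)\le2$ at that point, and \eqref{eq:eb} holds with $\kappa=2$ and $\rho=\infty$. It remains to apply Theorem~\ref{thm:upper} from $x^k$.
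\end{proof}

\section{Conclusions}\label{sec:conclusion}
For functions with a Lipschitz Hessian and bounded level sets, we have determined what the local EB condition of~\cite{YZS19} guarantees independently of the dimension. Within a constant fraction of the radius $r_c=(\rho^2/(\kappa L))^{1/3}$, the CR method reaches its quadratic phase in $O(1+(\kappa LD)^{3/2})$ iterations, and no method improves on this order. When $\kappa L\rho\ge1$, no method has any such guarantee beyond a constant multiple of $r_c$. All the hard instances have a single non-degenerate minimizer, so non-isolated solutions add nothing to the order of the worst-case cost.

The results have three restrictions. The upper bound is proved for exact subproblem solutions with $\sigma_k\in[L,2L]$. Theorems~\ref{thm:tree} and~\ref{thm:radius} use a dimension that grows with the number of queries. The function class also places no bound on the Lipschitz constant of the gradient. It would be interesting to know how the exponent $3/2$ and the radius $r_c$ change in a fixed dimension, or when that constant is prescribed as well.

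\end{document}
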